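# One Frozen Layer Limits Local Training to a Logarithmic Gain in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) saves communication through local training, and resource-limited clients save memory by freezing layers. We determine how far these two savings are compatible. Suppose that every client keeps at least $K$ of the $L$ layers fixed in each round. For $\gamma$-smooth nonconvex losses with initial gap $\Delta$ and second-order heterogeneity $\delta$, the minimax number of rounds for reaching a small gradient norm $\varepsilon$ is
$$\Theta\!\left(\Big(\delta+\frac{\gamma}{\log(2L/K)}\Big)\frac{\Delta}{\varepsilon^2}\right).$$
Identical clients with no frozen layer need one round. With a single frozen layer, arbitrarily long local training improves on gradient descent by only a factor $\Theta(\log L)$. The lower bound covers randomized algorithms with any number of clients and unlimited messages, even if clients see all gradients and select their layers during training. It rests on a smooth function that locates the frozen layers by group testing. Uniformly random selection with at most logarithmically many local steps attains the bound, with no error floor. We also obtain the sharp rate when the negative curvature is bounded by any $\mu\in[\gamma K/L,\gamma]$.

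## 1 Introduction

Local training is the main way in which FL reduces communication (McMahan et al., 2017). Its value is usually explained by the similarity of the clients' data. The closer the local objectives are, the longer a client can train on its own. If they coincide, one client can finish the task in one round.

Large models add a second constraint, because a client may be unable to train every layer. Sun et al. (2024) formalize this as *selective layer fine-tuning*. Each client has a layer budget, and its selection may change from round to round. Their convergence bounds, for one local step and for several, contain error terms caused by unselected layers and by disagreement between selections. They propose a rule based on gradient norms to reduce these terms.

Their analysis concerns one training scheme, and it leaves a more basic question open. *With the best selection rule and the best local optimizer, can selective fine-tuning match the communication efficiency of full fine-tuning?* One might expect it to come close when only a few layers are frozen, since a random layer carries a $1/L$ share of the squared gradient norm on average. We show that this expectation fails by an exponential margin.

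Our contributions are the following.

- **A lower bound for all selection rules and query-based local optimizers.** Even with identical data and exact gradients, freezing $K$ layers forces $\Omega(\gamma\Delta/(\varepsilon^2\log(2L/K)))$ rounds.
- **A matching algorithm.** Drift-corrected local gradient descent with a uniformly random mask is optimal up to a universal constant. The two bounds show that freezing acts exactly like additional data heterogeneity of order $\gamma/\log(2L/K)$.
- **An explanation through curvature.** If the negative curvature is at most $\mu\ge\gamma K/L$, the additional heterogeneity becomes $\mu/\log(2\mu L/(\gamma K))$. The logarithm measures the time that negative curvature needs to amplify the perturbation caused by freezing.

## 2 Related Works

Convergence guarantees are available for masked training (Mohtashami et al., 2022), heterogeneous submodels (Zhou et al., 2023; Deng et al., 2025), and federated training of selected layers (Sun et al., 2024; Wang et al., 2024). These are upper bounds for particular methods, and several contain a residual error. Random block selection itself is classical (Nesterov, 2012).

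For full-model training, Arjevani and Shamir (2015) relate the number of rounds to the similarity of the local objectives. Patel et al. (2022) develop the nonconvex theory, including a lower bound with a term $\delta\Delta/\varepsilon^2$ for zero-respecting methods. The first term of our rate is therefore known in substance, and we rederive it for our protocol by their device of splitting a chain between clients. These lower bounds become trivial for identical clients with unrestricted local work. The second term of our rate concerns exactly that case and is, to our knowledge, new. Our drift correction comes from DANE (Shamir et al., 2014).

We borrow chains with flat regions, random hidden directions, and radial truncation from Carmon et al. (2020) and Arjevani et al. (2023). Related recent constructions spread a hidden direction over many components (Peng et al., 2026) or use monotone chains of blocks (Li and Pan, 2026). We also use group testing (Dorfman, 1943), pairwise independent hashing (Carter and Wegman, 1979), and smoothing by infimal convolution (Lasry and Lions, 1986). The new ingredient is a uniformly smooth function that concentrates a constant amount of gradient on whichever layers a client has not moved, while losing only $O(\log(2L/K))$ in value.

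## 3 Problem Formulation

**Federated learning.** There are $N\ge2$ clients with losses $f_i:\mathbb R^P\to\mathbb R$, and $f=\frac1N\sum_i f_i$. The parameters are partitioned into $L$ layers, and the pretrained model is $\theta=0$. The goal is to output $\hat\theta$ with $\|\nabla f(\hat\theta)\|\le\varepsilon$.

**Selective layer fine-tuning.** Client $i$ can train $R_i\in\{1,\dots,L-1\}$ layers per round. Put
$$K=L-\max_iR_i,\qquad \nu=K/L.$$
A round has three steps.

1. The server sends each client a starting model and an arbitrary message. Both may depend on the client and on the whole history.
2. Client $i$ makes up to $\tau$ adaptive queries. A query $\theta$ returns $f_i(\theta)$ and the full gradient $\nabla f_i(\theta)$. Taken together, its queries in this round may differ from its starting model in at most $R_i$ layers.
3. The server receives all queries and answers.

An algorithm is any randomized measurable rule that respects these budgets, whatever answers it receives. Its output is an arbitrary function of the history. Clients need not announce their layers in advance. The strategy of Sun et al. (2024) fits this protocol with two rounds per epoch, one for reporting gradient norms and one for training.

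Let $T^\star$ be the least $T$ with the following property. For some finite $\tau$ and all layer dimensions, some $T$-round algorithm succeeds with probability at least $2/3$ on every instance satisfying the assumptions below. Thus $\tau$ may depend arbitrarily on every parameter except the dimension.

Throughout, $C$ denotes a positive universal constant that may change between occurrences, and $\asymp$ denotes equality up to such constants. A function is *$\gamma$-smooth* if its gradient is $\gamma$-Lipschitz.

## 4 How Much Can Local Training Help When Layers Are Frozen?

### 4.1 Theoretical Analysis

**Assumption 4.1 (Smoothness and gap).** Each $f_i$ is $\gamma$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 ($\mu$-weak convexity).** The function $f+\frac\mu2\|\cdot\|^2$ is convex.

**Assumption 4.3 (Similarity).** Each $f_i-f$ is $\delta$-smooth.

Assumption 4.1 implies the other two with $\mu=\gamma$ and $\delta=2\gamma$. In particular, $\mu=\gamma$ is the general smooth nonconvex case.

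**Theorem 4.4.** *Let $\gamma K/L\le\mu\le\gamma$ and $0\le\delta\le2\mu$. Define*
$$\ell=\log_2\frac{2\mu L}{\gamma K},\qquad \delta_\star=\delta+\frac{\mu}{\ell}.$$
*Then, for all $\Delta,\varepsilon>0$,*
$$\frac{\delta_\star\Delta}{C\varepsilon^2}-1\;\le\;T^\star\;\le\;C\left(\frac{\delta_\star\Delta}{\varepsilon^2}+\frac{\gamma}{\delta_\star}\right).$$
*In particular, $T^\star\asymp\delta_\star\Delta/\varepsilon^2$ when $\varepsilon^2\le\delta_\star^2\Delta/(C\gamma)$. The lower bound with $\mu/\ell$ in place of $\delta_\star$ holds for identical clients.*

The proof is in Appendix A.

**Corollary 4.5.** *For identical clients, general $\gamma$-smooth losses, and budgets $R_i=L-1$, the minimax number of rounds for small $\varepsilon$ is $\Theta(\gamma\Delta/(\varepsilon^2\log L))$.*

With $R_i=L$, one round of local gradient descent would suffice.

**Remark 4.6.** The hard instance for $T$ rounds has dimension $\operatorname{poly}(L,T)\log(2N\tau)$. The lower bound therefore tolerates any number of queries that is subexponential in the dimension. The proof also applies to oracles whose answers depend only on an arbitrarily small neighborhood of the query.

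**Idea of the lower bound.** We want a chain of stages in which no client can finish a stage within one round. Simply requiring all layers to move is too weak. One missing layer would then carry very little gradient, so the client could stop at an almost stationary point.

Our function searches for the missing layers. For $\mu=\gamma$, a stage has about $\log_2(2L/K)$ levels. Initially all layers are suspects and share a gradient of constant norm. To reduce this gradient, the client must clear most suspects by moving them. The next level puts twice as much weight on each remaining suspect.

To keep the client from clearing a layer that it has not moved, we record the cleared layers through *keys*. A key is a hidden direction attached to a set of layers, and it becomes visible only when no member of that set remains a full suspect. Pairwise independence of the sets lets the next level read the keys with bounded curvature. At the last level, a constant fraction of the sets contain a frozen layer. Their keys stay hidden and the next stage stays closed.

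### 4.2 Layer Selection Strategy

Let client 1 have the largest budget. The following method takes integers $s\ge1$, $n\ge2$, and $E\ge1$, and uses $\tau=ns$ local steps.

**Algorithm 1 (Random freezing).** Set $\theta^0=0$. For $t=0,\dots,E-1$:

1. Collect the values and gradients at $\theta^t$ in one round, and define
$$h_t(x)=f_1(x)+(f-f_1)(\theta^t)+\langle\nabla(f-f_1)(\theta^t),x-\theta^t\rangle+\tfrac\delta2\|x-\theta^t\|^2 .$$
2. Freeze a uniformly random set of $K$ layers. In one round, client 1 takes $\tau$ gradient steps on $h_t$ in the other layers, starting at $\theta^t$ with step size $1/(5\gamma)$. The result is $\theta^{t+1}$.

Finally, draw $t\in\{0,\dots,E-1\}$ and $k\in\{s,\dots,\tau-1\}$ uniformly. Take $k$ unmasked gradient steps on $h_t$ from $\theta^t$, one per round and with the same step size. Output the result.

The analysis compares masked training with the unmasked trajectory.

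**Lemma 4.7.** *Let $h$ be $\bar\gamma$-smooth and $\mu$-weakly convex. Suppose that $n\ge2$, $s\le\bar\gamma/\mu$, and $144e^{4n}\nu s\le1$, and let $\tau=ns$. Let $(x_k)$ be gradient descent on $h$ from $\theta$ with step size $1/\bar\gamma$. Let $(y_k)$ be the same method with a uniformly random set of $K$ layers frozen throughout. With $V=h(\theta)-\mathbb Eh(y_\tau)$,*
$$\sum_{k=s}^{\tau-1}\|\nabla h(x_k)\|^2\le32e\bar\gamma V,\qquad \max_{k\le\tau}\|x_k-\theta\|^2\le\frac{72\tau V}{\bar\gamma}.$$

Appendix A.4 proves the lemma and chooses $\tau\asymp\gamma/\delta_\star$. For identical clients and $\mu=\gamma$, this means $\Theta(\log(2L/K))$ local steps. By Theorem 4.4, further local work and importance-based selection can improve the worst-case round count by only a constant factor.

**Remark 4.8.** Algorithm 1 needs gradients of frozen layers only at starting models. Such a gradient can be assembled in $\lceil L/R_i\rceil$ rounds from $R_i$ layers at a time. Hence, when all $R_i\ge L/2$, the theorem also holds if clients may compute and upload gradients only for their selected layers. For identical clients the condition $\sum_iR_i\ge L$ suffices, because they can share this work.

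## 5 Further Discussions

**Freezing versus discarding.** The following elementary comparison shows where the obstruction lies.

**Proposition 5.1.** *Suppose that the clients are identical, Assumption 4.1 holds, and $\nu\le1/6$. If a client may train all layers but must discard its update on $K$ of them, then $O(\nu\gamma\Delta/\varepsilon^2+1/\nu)$ rounds suffice. The same holds if $K$ layers are frozen and an oracle returns a global minimizer over the others.*

*Proof.* Take $\tau=\lfloor1/(6\nu)\rfloor$ gradient steps of size $1/\gamma$ from $x_0=\theta$, and put $V=f(\theta)-f(x_\tau)$. Then $\sum_{k<\tau}\|\nabla f(x_k)\|^2\le2\gamma V$ and $\|x_\tau-\theta\|^2\le2\tau V/\gamma$. Reset $K$ random layers of $x_\tau$ to their values in $\theta$, obtaining $\theta^+$. Applying smoothness twice,
$$\mathbb Ef(\theta^+)\le f(x_\tau)+\nu\langle\nabla f(x_\tau),\theta-x_\tau\rangle+\tfrac{\gamma\nu}2\|x_\tau-\theta\|^2\le f(x_\tau)+(1+2\tau)\nu V\le f(\theta)-\tfrac V2 .$$
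A global minimizer over the other layers does at least as well. After $E$ rounds, a uniformly chosen iterate $x_k$, $k<\tau$, of a uniformly chosen round has expected squared gradient norm at most $4\gamma\Delta/(E\tau)$. Recomputing it takes at most $\tau$ rounds. Markov's inequality finishes the proof. ∎

For identical clients and small $\varepsilon$, the results compare as follows.

| Local procedure | Rounds |
|---|---|
| Train all layers | $1$ |
| Train all layers, then discard $K$ | $O\big(\frac KL\cdot\gamma\Delta/\varepsilon^2\big)$ |
| Freeze $K$, minimize globally | $O\big(\frac KL\cdot\gamma\Delta/\varepsilon^2\big)$ |
| **Freeze $K$, use any query-based optimizer** | $\Theta\big(\frac1{\log(2L/K)}\cdot\gamma\Delta/\varepsilon^2\big)$ |
| Gradient descent without local steps | $O(\gamma\Delta/\varepsilon^2)$ |

Good updates supported on the selected layers thus exist. The difficulty is that a client cannot find them without temporarily moving the frozen layers.

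**Scope.** These are worst-case results. The hard function is not a neural network loss, and the constants are too large for numerical predictions at common depths. The upper bound uses exact gradients and full participation. We do not determine the rate for $\mu<\gamma K/L$ or for $\delta>2\mu$. Neither restriction affects the general smooth nonconvex case.

## 6 Conclusions

We determined the minimax round complexity of selective layer fine-tuning with unrestricted local work. Freezing layers creates no unavoidable error floor, but it has an unavoidable cost in communication. For general smooth losses, this cost equals that of data heterogeneity of order $\gamma/\log(2L/K)$. Random selection with short local training is optimal, so any larger guarantee for a selection rule must use additional structure of the loss.

## Appendix A. Round Complexity: Full Proofs

### A.1 Useful Lemmas

Fix $C^\infty$ functions $\psi,\varphi:\mathbb R\to[0,1]$ as follows.

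- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\varphi$ is nondecreasing, $\varphi'=0$ outside $(-3,8)$, and $\varphi'\ge1/20$ on $[-2,7]$.

Put $r(t)=\int_{-\infty}^t(1-\psi)$. This function is convex, nondecreasing, and zero on $(-\infty,1]$. It satisfies $t-2\le r(t)\le t^2$, and
$$\varphi'(t)+r'(-t)\ge1/20\qquad\text{for all }t\le7.\tag{1}$$

We work in spaces $\mathbb R^{\mathcal C}$ with coordinate weights $\omega_c>0$ and inner product $\sum_c\omega_cx_cx'_c$. Norms, gradients, and Hessians refer to this inner product. In particular, $(\nabla F)_c=\omega_c^{-1}\partial F/\partial x_c$.

**Lemma A.1.** *Let $A$ be a random subset of a finite set, whose membership events are pairwise independent with probability $p$. If $v$ is supported on $W$, then*
$$\mathbb E\Big(\sum_{g\in A}v_g\Big)^2\le(1+p|W|)\,p\sum_gv_g^2,\qquad \Pr[A\cap W\ne\emptyset]\ge\frac{p|W|}{1+p|W|}.$$

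*Proof.* The expectation is at most $p\sum v_g^2+p^2(\sum v_g)^2$, and Cauchy–Schwarz gives the first claim. For the second, take $v=\mathbf 1_W$ and use $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$ with $X=|A\cap W|$. ∎

**Lemma A.2.** *Let $F$ be $C^\infty$ with $\nabla^2F\succeq-\rho I$. Define $\hat F(x)=\min_{x'}\{F(x')+\rho\|x'-x\|^2\}$, with minimizer $\hat x$. Then $\hat F$ is $C^\infty$ and $2\rho$-smooth, and*
$$\nabla\hat F(x)=\nabla F(\hat x)=2\rho(x-\hat x).\tag{2}$$

*Proof.* The minimization is strongly convex. Its optimality condition and the implicit function theorem give (2) and $\nabla^2\hat F(x)=2\rho H(H+2\rho I)^{-1}$, where $H=\nabla^2F(\hat x)$. The eigenvalues lie in $[-2\rho,2\rho]$. ∎

Now give each coordinate $c$ a layer and a *stage* in $\{1,\dots,T+1\}$. Functions $\Phi_1,\dots,\Phi_N$ on $\mathbb R^{\mathcal C}$, with mean $\Phi$, form a *staged instance* if the following hold for some $\beta\ge1$ and positive $\beta_0,\Delta_0,\varepsilon_0,\eta,B_0$.

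- **(S1)** Each $\Phi_i$ is $\beta$-smooth, $\Phi$ is $\beta_0$-weakly convex, and $\Phi(0)-\inf\Phi\le\Delta_0$.
- **(S2)** $\|\nabla\Phi(y)\|\ge\varepsilon_0$ whenever $|y_c|<\eta$ for all $c$ in stage $T+1$.
- **(S3)** $\langle\nabla\Phi(y),y\rangle\ge-B_0$ for all $y$.
- **(S4)** For each client $i$, each $t\le T$, and each set $U$ of at least $K$ layers, there is a set $\mathcal H_i(t,U)$ of *hidden* coordinates. It contains all stages after $t$, contains nothing before stage $t$, and is nondecreasing in $U$. Call a coordinate *pinned* if its stage is $t$ and its layer is in $U$. On the box where all hidden and pinned coordinates have absolute value below $\eta$, the function $\Phi_i$ does not depend on the hidden coordinates.

**Lemma A.3.** *Given a staged instance and $\tau$, there are layer dimensions with the following property. For every $T$-round algorithm there are $C\beta$-smooth losses $f_i$, whose mean $f$ is $\beta_0$-weakly convex with gap at most $\Delta_0$, such that*
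$$\Pr\big[\|\nabla f(\hat\theta)\|\ge\varepsilon_0/2\big]\ge1/2.$$
*If the $\Phi_i$ are identical, so are the $f_i$.*

*Proof.* **Embedding.** Give each $c$ its own block $\theta_{[c]}\in\mathbb R^d$ inside its layer. Draw independent uniform unit vectors $v_c\in\mathbb R^d$ and set $(Y\theta)_c=\langle v_c,\theta_{[c]}\rangle/\sqrt{\omega_c}$. The adjoint $Y^*$ is an isometry. Define
$$B=\max\Big\{\varepsilon_0,\ \frac{2B_0}{\varepsilon_0},\ \max_i\|\nabla\Phi_i(0)\|\Big\},\qquad \sigma(\theta)=\psi\Big(\frac{\|\theta\|}{2B}\Big)\theta .$$
The map $\sigma$ is the identity for $\|\theta\|\le2B$. It satisfies $\|\sigma\|\le4B$, $\|D\sigma\|\le C$, and $\|D^2\sigma\|\le C/B$. On the ball of radius $4B$ we have $\|\nabla\Phi_i\|\le5\beta B$. So for some $\Lambda=C\beta\ge1$, each $\Phi_i\circ Y\circ\sigma$ is $\Lambda$-smooth and has gradient norm at most $\Lambda B$. Set
$$f_i(\theta)=\Phi_i(Y\sigma(\theta))+\Lambda(\|\theta\|-B)_+^2 .$$
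The last term is convex and $2\Lambda$-smooth, and its Hessian is at least $\Lambda I$ for $\|\theta\|\ge2B$. Hence $f$ has curvature at least $-\beta_0$ inside the ball of radius $2B$ and at least $0$ outside it. The smoothness and gap bounds are immediate.

**Large gradients.** Suppose that the coordinates of $Y\sigma(\theta)$ in stage $T+1$ have absolute value below $\eta$. If $\|\theta\|\ge2B$, then $\|\nabla f(\theta)\|\ge2\Lambda B-\Lambda B\ge\varepsilon_0$.

Otherwise $\nabla f(\theta)=w+\kappa\theta$, where $w=Y^*\nabla\Phi(Y\theta)$, $\|w\|\ge\varepsilon_0$, and $\kappa\ge0$. If $\kappa>0$, then $\|\theta\|>B$, and (S3) gives $\langle w,\theta\rangle\ge-B_0\ge-\frac12\|w\|\|\theta\|$. Thus $\|w+\kappa\theta\|^2\ge\frac34\|w\|^2$. In all cases $\|\nabla f(\theta)\|\ge\varepsilon_0/2$.

**An ideal run.** Fix the algorithm's random seed. For a query by client $i$ in round $t$, let $U$ be the set of layers left unchanged by all its queries so far in this round, including the present one. Then $|U|\ge K$, and $U$ can only shrink during the round. In the *ideal run*, we answer this query using $f_i$ with $v_c$ replaced by $0$ for all $c\in\mathcal H_i(t,U)$.

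In the ideal run, call a query $\theta$ *bad at $c$* if $c$ is hidden or pinned for it and
$$|\langle v_c,\theta_{[c]}\rangle|>\zeta\|\theta_{[c]}\|,\qquad \zeta=\frac{\eta\min_{c'}\sqrt{\omega_{c'}}}{8B}.$$
Define badness of the output in the same way, for $c$ in stage $T+1$.

If $c$ is pinned, then $\theta_{[c]}$ is a block of the starting model. That model depends only on vectors of earlier stages.

If $c$ is hidden, it was hidden in all previous rounds and in all earlier queries of this client in the present round. The query therefore equals the corresponding query in the ideal run with $v_c=0$. The same holds for the output.

In each case the bad event is contained in the event that $v_c$ has absolute cosine above $\zeta$ with a vector independent of $v_c$. By the spherical cap bound (Ball, 1997), this has probability at most $2e^{-d\zeta^2/2}$. If
$$d\ge2\zeta^{-2}\ln\big(8|\mathcal C|(TN\tau+1)\big),\tag{3}$$
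then with probability at least $1/2$ nothing is bad.

On that event, at each query all hidden and pinned coordinates of $Y\sigma(\theta)$ have absolute value at most $\eta/2$. By (S4), the real and ideal losses agree near the query. By induction, the two runs coincide. The output then meets the condition for a large gradient. Averaging over the seed yields a fixed choice of $(v_c)$ with the claimed property. ∎

### A.2 The Group-Testing Function

Set
$$b=\lfloor\gamma/\mu\rfloor,\qquad J=\Big\lceil\log_2\frac2{b\nu}\Big\rceil .$$
The range of $\mu$ gives $b\nu\le1$ and $1\le J\le3\ell$.

**Groups.** Let $Q$ be the least power of two with $Q\ge L$. Fix a surjection $\pi:\mathbb F_Q\to\{1,\dots,L\}$ and distinct $e_1,\dots,e_b\in\mathbb F_Q$. There are $M=Q^2$ *groups* $g=(g_1,g_2)\in\mathbb F_Q^2$. Each has $b$ *slots*, and slot $q$ is assigned to layer $\pi(g_1e_q+g_2)$. When $\mu=\gamma$, a group simply stands for one layer.

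A group is *blocked* by a layer set $U$ if one of its slots is assigned to $U$. For a uniform group, the slots fall in $U$ pairwise independently, each with the same probability, which is at least $|U|/Q$. By Lemma A.1,
$$|U|\ge K\quad\Longrightarrow\quad\text{at least }Mb\nu/3\text{ groups are blocked.}\tag{4}$$

**Levels and tests.** There are $J(T+1)$ levels, and stage $t$ consists of levels $(t-1)J+1,\dots,tJ$. The first level of a stage is called *opening*. Put
$$p_j=2^{(j-1)\bmod J}/M .$$
Since $2^{J-1}\le2L\le M$, we have $p_j\le1$.

Identify the groups with $\mathbb F_M$, and fix $I_j\subset\mathbb F_M$ of size $p_jM$. The *tests* of level $j$ are the $M^2$ sets $\{g:\alpha g+\alpha'\in I_j\}$ with $\alpha,\alpha'\in\mathbb F_M$, counted with multiplicity. A uniform test satisfies Lemma A.1 with $p=p_j$. We write $\mathbb E_A$ for the average over the tests of the relevant level.

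At the last level of a stage, $p_j\ge1/(Mb\nu)$. So (4) and Lemma A.1 give, for $|U|\ge K$,
$$\Pr\nolimits_A[A\text{ contains a blocked group}]\ge1/4 .\tag{5}$$

**The function.** Level $j$ has a *probe* $z_{j,g}$ of weight $p_j$ for each group, and a *key* $k_{j,A}$ of weight $M^{-2}$ for each test. Write $x=(z,k)$, and let $\Omega$ be the sum of all weights. Set $D_0=0$ and
$$D_j=\mathbb E_A\,\psi(k_{j,A}-5),\qquad
a_{j,g}=\begin{cases}0,&j\text{ opening},\\ \mathbb E_A[\,r(k_{j-1,A})\mid g\in A\,],&\text{otherwise.}\end{cases}$$
Here $D_j$ measures the fraction of missing keys, and $a_{j,g}$ measures the evidence that clears $g$. The *suspects* at level $j$ are $W_j=\{g:a_{j,g}<2\}$. Define
$$w_{j,g}=\psi(a_{j,g})\,\psi(z_{j,g}),\qquad \tilde w_{j,g}=\psi(a_{j,g})\,(1-\varphi(z_{j,g})),$$
$$H_j=2-p_j\sum_g\tilde w_{j,g}+\mathbb E_A\Big[\varphi(k_{j,A})\,\psi\Big(2\sum_{g\in A}w_{j,g}\Big)\Big],$$
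$$F_j=\psi(16D_{j-1})\,H_j,\qquad F(x)=\sum_jF_j(x)-\sum_c\omega_c\,r(-x_c).$$
The term $F_j$ involves only levels $j-1$ and $j$, and it vanishes when $D_{j-1}\ge1/8$. The loss will be a smoothed version of $-F$.

**Lemma A.4 (Few suspects).** *If $D_{j-1}\le1/8$, then $p_j|W_j|\le2$.*

*Proof.* At an opening level, $p_j|W_j|=1$. Otherwise put $m=p_{j-1}|W_j|$, and let $\mathcal Z$ be the set of tests with $k_{j-1,A}\le6$. Then $\Pr[\mathcal Z]\le D_{j-1}\le1/8$. Outside $\mathcal Z$ we have $r(k_{j-1,A})\ge4$, so every suspect $g$ satisfies $\Pr[\mathcal Z\mid g\in A]\ge1/2$. Summing over the suspects and using Cauchy–Schwarz and Lemma A.1,
$$\frac m2\le\mathbb E_A\big[\mathbf 1_{\mathcal Z}\,|A\cap W_j|\big]\le\sqrt{\frac{m+m^2}{8}} .$$
Hence $m\le1$. Since $p_j=2p_{j-1}$, the claim follows. ∎

For $t\le T$ and $|U|\ge K$, let $\mathcal X(t,U)$ consist of all coordinates of stages after $t$, together with the keys of stage $t$ whose tests contain a blocked group.

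**Lemma A.5.** *The function $F$ is $C^\infty$ and has the following properties.*

- **(a)** *$0\le F_j\le3$, and all partial derivatives of $F_j$ and of $F$ are nonnegative.*
- **(b)** *$\nabla^2F\succeq-\rho I$ for a universal $\rho\ge\max\{1,\sup r''\}$. Also $\|\nabla F\|\le C\sqrt\Omega$, and $(\nabla F)_c\le C$ for every probe $c$.*
- **(c)** *$(\nabla F(x))_c=0$ if $x_c\ge2M^2+8$.*
- **(d)** *If all keys of the final level are at most $1$, then $\|\nabla F(x)\|\ge1/2000$.*
- **(e)** *Suppose that all coordinates in $\mathcal X(t,U)$, and all stage-$t$ probes of blocked groups, are at most $1$. Then $(\nabla F(x))_c=r'(-x_c)$ for every $c\in\mathcal X(t,U)$.*

*Proof.* **(a)** The functions $D_j$, $w_{j,g}$, and $\tilde w_{j,g}$ are nonincreasing in every coordinate. So both factors of $F_j$ are nondecreasing. Where $D_{j-1}\le1/8$, Lemma A.4 gives $0\le H_j\le3$. Elsewhere $F_j$ vanishes on a neighborhood.

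**(b)** Fix $j$ and a point with $D_{j-1}\le1/8$. Dots denote derivatives along a straight line of unit speed. We show that
$$|\dot F_j|\le C,\qquad \ddot F_j\ge-C.\tag{6}$$
Drop the index $j$ from $a,z,w,\tilde w,W$. The keys of a level have total weight $1$, so $|\dot D_{j-1}|,|\ddot D_{j-1}|\le C$.

We first bound $\dot a$ on the suspects. It vanishes at an opening level. Otherwise put $v_g=\dot a_g\mathbf 1_W(g)$. Since $p_{j-1}|W|\le1$ and $0\le r'\le1$, Cauchy–Schwarz and Lemma A.1 give
$$p_{j-1}\sum_gv_g^2=\mathbb E_A\Big[r'(k_{j-1,A})\,\dot k_{j-1,A}\sum_{g\in A}v_g\Big]\le\Big(2p_{j-1}\sum_gv_g^2\Big)^{1/2}.$$
Thus $p_j\sum_gv_g^2\le4$. With $\xi_g=(|\dot a_g|+|\dot z_g|)\mathbf 1_W(g)$ we obtain
$$p_j\sum_g\xi_g^2\le10,\qquad p_j\sum_g\xi_g\le\sqrt{20}.\tag{7}$$

By the chain rule, $\ddot a$ enters $\ddot F_j$ only through $\sum_g(\partial F_j/\partial a_g)\,\ddot a_g$. This sum is nonnegative, because $H_j$ is nondecreasing in $a_g$ and $r$ is convex. To bound $\ddot F_j$ from below, we may therefore compute with $\ddot a_g=0$.

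The function $\psi$ and its derivatives vanish on $[2,\infty)$. So we then have $|\dot w_g|\le C\xi_g$ and $|\ddot w_g|\le C\xi_g^2$, and likewise for $\tilde w_g$. For $S_A=\sum_{g\in A}w_g$, Lemmas A.1 and A.4 and (7) yield
$$\mathbb E_A\dot S_A^2\le3p_j\sum_g\dot w_g^2\le C,\qquad \mathbb E_A|\ddot S_A|\le p_j\sum_g|\ddot w_g|\le C .$$
The first and second derivatives of $\varphi(k_{j,A})\psi(2S_A)$ are bounded in absolute value by
$$C(|\dot k_{j,A}|+|\dot S_A|)\qquad\text{and}\qquad C(\dot k_{j,A}^2+\dot S_A^2+|\ddot S_A|),$$
respectively. Together with (7), this bounds the first two derivatives of $H_j$ by $C$ in this computation. The product rule gives (6).

Each level occurs in at most two terms $F_j$, and $r'$ and $r''$ are bounded. This proves the Hessian and gradient bounds. Finally, $|\partial H_j/\partial z_{j,g}|\le Cp_j+C\Pr[g\in A]\le Cp_j$, which proves the bound for probes.

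**(c)** For $x_c\ge8$, the derivatives of $\varphi(x_c)$, $\psi(x_c)$, $\psi(x_c-5)$, and $r(-x_c)$ vanish. The only other dependence is that of $a_{j+1,g}$ on a key $k_{j,A}$ with $g\in A$, when $j+1$ is not opening. If this key is at least $2M^2+8$, then $a_{j+1,g}\ge r(k_{j,A})/M^2\ge2$. Hence $\psi'(a_{j+1,g})=0$.

**(d)** At the final level, $D_j=1$. Let $j$ be the first level with $D_j>1/16$. Then $\psi(16D_{j-1})=1$, and more than $1/16$ of the keys of level $j$ are below $7$. By (a), we may discard nonnegative contributions when bounding partial derivatives from below. Put $m=p_j\sum_gw_{j,g}=\mathbb E_AS_A$.

Suppose that $m\le1/64$. Markov's inequality gives $\Pr[2S_A>1]\le1/32$. So keys of total weight at least $1/32$ satisfy both $k_{j,A}<7$ and $\psi(2S_A)=1$. By (1), each of them has $(\nabla F)_c\ge1/20$. Therefore $\|\nabla F\|\ge1/(20\sqrt{32})$.

Suppose instead that $m>1/64$. Since $w_{j,g}=0$ unless $z_{j,g}<2$, inequality (1) gives
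$$(\nabla F)_{z_{j,g}}\ge\psi(a_{j,g})\varphi'(z_{j,g})+r'(-z_{j,g})\ge w_{j,g}/20 .$$
By Cauchy–Schwarz and Lemma A.4,
$$\frac m{20}\le p_j\sum_{g\in W_j}(\nabla F)_{z_{j,g}}\le\sqrt2\,\|\nabla F\| .$$
In both cases $\|\nabla F\|\ge1/2000$.

**(e)** Let $g$ be blocked and let $j$ lie in stage $t$. We claim that $a_{j,g}=0$. At an opening level this is the definition. At any other level, every key occurring in $a_{j,g}$ belongs to $\mathcal X(t,U)$ and is at most $1$. Since also $z_{j,g}\le1$, we get $w_{j,g}=1$.

Now let $k_{j,A}\in\mathcal X(t,U)$ be a key of stage $t$. Its test contains a blocked group, so the factor multiplying $\varphi(k_{j,A})$ in $H_j$ is zero. The key enters $F_{j+1}$ only through $\psi(k_{j,A}-5)$ and $r(k_{j,A})$, whose derivatives vanish. Thus $\sum_{j'}F_{j'}$ has zero derivative in this key.

By (5), $D_{tJ}\ge1/4$. Also $D_j=1$ for $j>tJ$. So every $F_j$ with $j>tJ$ vanishes near $x$, and no other $F_j$ involves the later stages. Only the derivative of $-\omega_cr(-x_c)$ remains. ∎

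We next pass to the envelope $\hat F$ of Lemma A.2, which also bounds the curvature from above.

**Lemma A.6.** *The function $\hat F$ is $2\rho$-smooth and has the following properties.*

- **(a)** *$\hat F(0)\ge0$ and $\hat F\le3J(T+1)$.*
- **(b)** *$\nabla\hat F\ge0$ coordinatewise, its probe coordinates are at most $C$, and $\langle\nabla\hat F(x),x\rangle\le CM^2\Omega$.*
- **(c)** *If all keys of the final level are at most $1$, then $\|\nabla\hat F(x)\|\ge1/2000$.*
- **(d)** *Under the hypothesis of Lemma A.5(e), $(\nabla\hat F(x))_c=0$ for every $c\in\mathcal X(t,U)$ with $x_c\ge-1$.*

*Proof.* Part (a) follows from $F(x)\ge-\|x\|^2$, $\rho\ge1$, and $\hat F\le F$.

The first two claims of (b) follow from (2). By (2) and Lemma A.5(a)–(c),
$$\langle\nabla\hat F(x),x\rangle=\langle\nabla F(\hat x),\hat x\rangle+\frac{\|\nabla F(\hat x)\|^2}{2\rho}\le(2M^2+8)\sqrt\Omega\,\|\nabla F(\hat x)\|+C\Omega\le CM^2\Omega .$$

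Equation (2) also gives $\hat x\le x$ coordinatewise. Hence the hypotheses of Lemma A.5(d) and (e) pass from $x$ to $\hat x$. This proves (c).

For (d), it gives $x_c=\hat x_c+r'(-\hat x_c)/(2\rho)$. The right side is strictly increasing in $\hat x_c$, and it equals $\hat x_c$ on $[-1,\infty)$. So $x_c\ge-1$ forces $\hat x_c=x_c$, and the derivative is zero. ∎

### A.3 Proof of the Lower Bound

**Identical clients.** Replace each probe $z_{j,g}$ by a vector $u_{j,g}\in\mathbb R^b$. Its $q$-th coordinate has weight $p_j/b$ and lies in the layer of slot $q$ of $g$. Put all keys in layer 1.

For $u\in\mathbb R^b$, let $\bar u$ be its mean, let $u^\perp=u-\bar u\mathbf 1$, and let $|\cdot|$ be the unweighted Euclidean norm. Define
$$\Gamma(u)=\tfrac14\,r(4|u^\perp|),\qquad z(u)=\bar u-\Gamma(u).$$
The function $\Gamma$ is $C^\infty$, nonnegative, convex, and $1$-Lipschitz. It vanishes for $|u^\perp|\le1/4$, and $(1+\Gamma)\|\nabla^2\Gamma\|\le C$. Since $\Gamma(u)\ge|u^\perp|-1/2$,
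$$z(u)\le\min_qu_q+1/2.\tag{8}$$
(For $b=1$, we simply have $\Gamma=0$ and $z(u)=u$.)

For $y=(u,k)$, write $\Gamma_{j,g}=\Gamma(u_{j,g})$ and $x=\big((z(u_{j,g}))_{j,g},k\big)$. Norms of the arrays $\bar u$ and $\Gamma$ use the probe weights. Every client receives
$$\Phi(y)=-\hat F(x)+2\rho\|\Gamma\|^2 .$$
We verify (S1)–(S4) with
$$\beta=Cb,\quad\beta_0=4\rho,\quad\Delta_0=3J(T+1),\quad\varepsilon_0=\frac1{2000},\quad\eta=\frac1{4\sqrt b},\quad B_0=CM^2\Omega.$$

*(S1).* The gap bound follows from Lemma A.6(a). Along a line of unit speed, $\sum_{j,g}p_j|\dot u_{j,g}|^2\le b$. Hence $\|\dot\Gamma\|^2\le b$ and $\|\dot x\|\le1+\sqrt b$. By the bound on the probe coordinates of $\nabla\hat F$,
$$\ddot\Phi=-\nabla^2\hat F[\dot x,\dot x]+\sum_{j,g}p_j\Big((\nabla\hat F)_{z_{j,g}}\ddot\Gamma_{j,g}+4\rho\,\dot\Gamma_{j,g}^2+4\rho\,\Gamma_{j,g}\ddot\Gamma_{j,g}\Big)$$
has absolute value at most $Cb$.

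For weak convexity, regard $\bar u,\Gamma,k$ as independent variables in
$$-\hat F(\bar u-\Gamma,k)+2\rho\big(\|\Gamma\|^2+\|\bar u\|^2+\|k\|^2\big).$$
This equals $[-\hat F(x)+\rho\|x\|^2]+\rho\|\bar u+\Gamma\|^2+\rho\|k\|^2$, so it is jointly convex. On $\Gamma\ge0$ it is nondecreasing in each $\Gamma_{j,g}$, because $\nabla\hat F\ge0$. Substituting the convex functions $\Gamma(u_{j,g})$ and the linear functions $\bar u_{j,g}$ therefore preserves convexity. Since $\|y\|^2-\|\bar u\|^2-\|k\|^2$ is a convex quadratic, $\Phi+2\rho\|y\|^2$ is convex.

*(S2).* Adding the same number to all slots of $u_{j,g}$ leaves $\Gamma_{j,g}$ unchanged and shifts $z_{j,g}$ by that number. These directions, together with the key directions, form an isometric copy of the domain of $\hat F$. Hence $\|\nabla\Phi(y)\|\ge\|\nabla\hat F(x)\|$, and Lemma A.6(c) applies.

*(S3).* Differentiate in the direction $y$. Convexity and $\Gamma(0)=0$ give $\dot\Gamma\ge\Gamma\ge0$, so $\dot x\le x$ coordinatewise. By Lemma A.6(b),
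$$\langle\nabla\Phi(y),y\rangle\ge-\langle\nabla\hat F(x),x\rangle\ge-B_0.$$

*(S4).* Declare hidden all coordinates of stages after $t$, and all keys of stage $t$ whose tests contain a group blocked by $U$. This set is nondecreasing in $U$. On the box in (S4):

- Every blocked group has a pinned slot at each level of stage $t$. By (8), its probes in that stage are below $1$.
- In later stages, $|u_{j,g}|<1/4$. So $\Gamma_{j,g}=0$ and $|z_{j,g}|<1$.
- All hidden keys have absolute value below $1$.

By Lemma A.6(d), the derivative of $\Phi$ in every hidden coordinate vanishes throughout the box. This proves (S4).

**Heterogeneous clients.** For the term involving $\delta$, we use the usual split chain. Stage $j$ has one coordinate $y_j$ of weight $1$, placed in layer 1. With the convention $y_0=2$, set
$$\Phi_i(y)=-\frac N{N_i}\sum_{\substack{1\le j\le T+1\\ j\equiv i\ (\mathrm{mod}\ 2)}}(1-\psi(y_{j-1}))\,\varphi(y_j)+\sum_{j=1}^{T+1}r(-y_j).$$
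Here $N_i\ge N/3$ is the number of clients with the same parity as $i$. In the mean $\Phi$, every link has coefficient $-1$.

Property (S1) holds with $\beta=\beta_0=C$ and $\Delta_0=T+1$. Take $\eta=1$. For (S2), apply (1) at the first $j$ with $y_j<2$, which gives $\varepsilon_0=1/20$. Property (S3) holds with $B_0=C(T+1)$, because $-\partial_j\Phi$ lies in $[0,C]$ and vanishes for $y_j\ge8$. For (S4), hide the coordinates $j>t$ if $i\equiv t\pmod 2$, and the coordinates $j\ge t$ otherwise. Every term of $\Phi_i$ that involves a hidden coordinate then vanishes on the box.

**Scaling.** Apply Lemma A.3 to either instance, and replace $f_i(\theta)$ by $\alpha\lambda^2f_i(\theta/\lambda)$ with $\lambda=4\varepsilon/(\alpha\varepsilon_0)$. This change of scale preserves the protocol and multiplies all curvature bounds by $\alpha$. The output then has gradient norm at least $2\varepsilon$ with probability at least $1/2$. The gap is at most $16\varepsilon^2\Delta_0/(\alpha\varepsilon_0^2)$.

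For the first instance take $\alpha=\mu/C$. The losses are identical, $\mu$-weakly convex, and $\mu b$-smooth, with $\mu b\le\gamma$. The gap is at most $\Delta$ whenever $T+1\le\mu\Delta/(C\ell\varepsilon^2)$.

For the second instance, when $\delta>0$, take $\alpha=\delta/C$ so that each $f_i$ is $\delta/2$-smooth. Since $\delta/2\le\mu\le\gamma$, all three curvature assumptions hold. The gap is at most $\Delta$ whenever $T+1\le\delta\Delta/(C\varepsilon^2)$.

Since $\max\{\delta,\mu/\ell\}\ge\delta_\star/2$, the lower bound follows. In both instances $|\mathcal C|$ and $1/\zeta$ are polynomial in $L$ and $T$, so (3) gives the dimension stated in Remark 4.6. ∎

### A.4 Proof of the Upper Bound

**Proof of Lemma 4.7.** Put
$$S=\sum_{a=0}^{n-1}\|x_{(a+1)s}-x_{as}\|^2 .$$
This quantity does not depend on the frozen set $U$.

*The unmasked trajectory.* Smoothness gives $h(x_{k+1})\le h(x_k)-\|\nabla h(x_k)\|^2/(2\bar\gamma)$. Combining this with weak convexity, we get for every $u$
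$$\|x_{k+1}-u\|^2+\frac2{\bar\gamma}\big(h(x_{k+1})-h(u)\big)\le\Big(1+\frac\mu{\bar\gamma}\Big)\|x_k-u\|^2.\tag{9}$$
Note that $(1+\mu/\bar\gamma)^s\le e$ and that $h(x_k)$ is nonincreasing.

Taking $u=x_{(a+1)s}$ in (9) gives $\|x_k-u\|^2\le eS$ for $as\le k\le(a+1)s$. Since $\|u-\theta\|^2\le nS$,
$$\|x_k-\theta\|^2\le9nS\qquad(k\le\tau).\tag{10}$$
Next take $u=x_{(a+2)s}$ and iterate (9) over $as\le k<(a+1)s$. This gives
$$\frac{2s}{\bar\gamma}\big(h(x_{(a+1)s})-h(x_{(a+2)s})\big)\le e\,\|x_{as}-x_{(a+2)s}\|^2 .$$
Summing over $0\le a\le n-2$,
$$\sum_{k=s}^{\tau-1}\|\nabla h(x_k)\|^2\le2\bar\gamma\big(h(x_s)-h(x_\tau)\big)\le\frac{4e\bar\gamma^2S}{s}.\tag{11}$$

*The effect of freezing.* The map $x\mapsto x-\nabla h(x)/\bar\gamma$ is $(1+\mu/\bar\gamma)$-Lipschitz. Separating the trained layers from the frozen ones,
$$\|y_{k+1}-x_{k+1}\|^2\le(1+\mu/\bar\gamma)^2\|y_k-x_k\|^2+\|(x_{k+1}-\theta)_U\|^2 .$$
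By (10), the last term has expectation at most $9\nu nS$. Hence $\mathbb E\|y_k-x_k\|^2\le9\nu n\tau e^{2n}S$ for $k\le\tau$. Using $n^3\le e^{2n}$ and the hypothesis on $n$ and $s$,
$$\mathbb E\sum_{a<n}\big\|(y_{(a+1)s}-y_{as})-(x_{(a+1)s}-x_{as})\big\|^2\le36n^3e^{2n}\nu sS\le S/4 .$$
Minkowski's inequality now gives $\mathbb E\sum_{a<n}\|y_{(a+1)s}-y_{as}\|^2\ge S/4$.

Each masked step decreases $h$ by at least $\frac{\bar\gamma}2\|y_{k+1}-y_k\|^2$. Applying Cauchy–Schwarz within each segment of $s$ steps yields $V\ge\bar\gamma S/(8s)$. Substituting this into (10) and (11) proves the lemma. ∎

**Choice of parameters.** Let $C_0=144e^8$. If $\nu>1/C_0$, then $\mu\ge\gamma/C_0$ and $\ell\le\log_2(2C_0)$. So $\delta_\star\asymp\gamma$, and gradient descent on $f$ with one step per round meets the bound.

Otherwise take
$$s=\Big\lfloor\min\Big\{\frac\gamma\mu,\frac1{C_0\nu}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac14\ln\frac1{144\nu s},\ 2+\frac\mu\delta\Big\}\Big\rfloor,$$
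where $\mu/0=\infty$. Then $s\ge1$, $n\ge2$, and $144e^{4n}\nu s\le1$. Since $\gamma/\mu\le1/\nu$, we have $s\asymp\gamma/\mu$. Since $\delta\le2\mu$, we have $n\asymp\min\{\ell,\mu/\delta\}$. Hence $\tau=ns\asymp\gamma/\delta_\star$.

**Convergence.** By Assumption 4.3, $h_t-f$ is convex and $2\delta$-smooth. Its value and gradient vanish at $\theta^t$. Therefore $h_t\ge f$, the function $h_t$ is $5\gamma$-smooth and $\mu$-weakly convex, and
$$\|\nabla f(x)\|\le\|\nabla h_t(x)\|+2\delta\|x-\theta^t\| .$$
Apply Lemma 4.7 to $h_t$ with $\bar\gamma=5\gamma$, conditionally on $\theta^t$. Write $x^t_k$ for the unmasked iterates and $V_t$ for the expected decrease. Since $\tau-s\ge\tau/2$,
$$\frac1{\tau-s}\sum_{k=s}^{\tau-1}\|\nabla f(x^t_k)\|^2\le C\Big(\frac\gamma\tau+\frac{\delta^2\tau}\gamma\Big)V_t\le C\delta_\star V_t .$$
Moreover, $V_t\le f(\theta^t)-\mathbb E[f(\theta^{t+1})\mid\theta^t]$, so $\sum_t\mathbb EV_t\le\Delta$. The output of Algorithm 1 therefore satisfies
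$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{C\delta_\star\Delta}{E}.$$
For $E=\lceil3C\delta_\star\Delta/\varepsilon^2\rceil$, Markov's inequality gives success probability at least $2/3$. The algorithm uses at most $2E+\tau$ rounds. This completes the proof of Theorem 4.4. ∎
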